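# Hard Budgets Raise the Instance-dependent Sample Complexity of Constrained Markov Decision Processes to $\varepsilon^{-3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constrained Markov decision processes (CMDPs) with a generative model, Jiang and Ye obtain $O(\log N)$ regret from $N$ rounds of sampling, even when the underlying linear program (LP) is degenerate. This gives an instance-dependent $\tilde O(1/\varepsilon)$ sample complexity, with budgets that hold in expectation. We determine the price of enforcing the budgets on every sample path. We construct a one-parameter family of single-state CMDPs that does not depend on $N$. On almost every member, any learner with $M$ samples per action has regret $\Omega(N^{3/2}/(N+M))-O(1)$ for infinitely many $N$. The benchmark is the best budget-respecting policy that knows the model. Logarithmic regret thus needs $\tilde\Omega(N^{3/2})$ samples, or $\tilde\Omega(\varepsilon^{-3/2})$ in terms of the accuracy per round, although all optimal LP solutions are known in advance. The exponent is sharp: a plug-in policy has regret $O(1+N^{3/2}/M)$ on every member of our family, and on average over any regular smooth family of episodic CMDPs.

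**Keywords:** Constrained MDP, Bandits with Knapsacks, Degeneracy, Problem-dependent Lower Bound

## 1. Introduction

Many reinforcement learning problems come with limited resources, such as inventory, energy or an advertising budget. The CMDP (Altman 1999) is the standard model for them. With a generative model, the worst-case number of samples needed for accuracy $\varepsilon$ scales as $\varepsilon^{-2}$ (Vaswani et al. 2022).

The worst-case instances change with $\varepsilon$, and a fixed instance can be much easier. Jiang and Ye (2024) show this with a method taken from online LP. Their algorithm starts with a capacity $N\boldsymbol\alpha$ for $N$ rounds, selects one optimal basis, and re-solves against the remaining capacity as samples arrive. Its regret is $O(\log N)$ with no non-degeneracy assumption, so the accuracy per round is $\varepsilon=\tilde O(1/N)$. Their guarantee concerns the *expected* consumption. In the allocation problems that motivate the method, capacity cannot be exceeded at all. We ask how much of the guarantee survives under such hard budgets.

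### 1.1 Main Results and Contributions

On a degenerate instance, even a policy that knows the model can fall $\Omega(\sqrt N)$ short of the LP value. We therefore measure regret against the best such policy, which isolates the cost of learning.

First, we prove a lower bound for fixed instances (Theorem 1). On almost every member of an explicit family, $M$ samples per action leave a regret of order $N^{3/2}/(N+M)$. The bound also applies to learners that overshoot, once the expected overshoot is added to the regret. With $M=N$, the sample size of Jiang and Ye, the regret is $\Omega(\sqrt N)$. No instance-dependent constant can absorb this.

Second, we show that the exponent $3/2$ is exact (Theorem 2). For any regular family of episodic CMDPs, in any dimension and however degenerate, a plug-in policy respects the budgets and has average regret $O(1+N^{3/2}/M)$. The number of samples needed for polylogarithmic regret is thus as follows.

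| Setting | Samples | With $\varepsilon=\tilde\Theta(1/N)$ |
|---|---|---|
| Budgets in expectation, fixed instance (Jiang and Ye) | $O(N)$ | $\tilde O(\varepsilon^{-1})$ |
| Hard budgets, almost every member of the hardest regular family | $\tilde\Theta(N^{3/2})$ | $\tilde\Theta(\varepsilon^{-3/2})$ |
| Instance allowed to depend on $N$ (two nearly tied actions) | $\tilde\Omega(N^2)$ | $\tilde\Omega(\varepsilon^{-2})$ |

**Extension to every instance.** Theorem 2 allows exceptional instances. For single-state families with polynomial means, we bound the regret on *every* instance (Theorem 3). The bound matches Theorem 1 for $N\le M\le N^{4/3}$, and $N^{5/3}$ samples always give bounded regret.

### 1.2 Further Related Work

Jiang et al. (2025) and Jiang and Zhang (2026) extend the $\tilde O(1/\varepsilon)$ rate to function approximation and to matrix games, again for the expected output.

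With one state, our model is bandits with knapsacks (Badanidiyuru et al. 2018) with additional samples. Logarithmic regret is known there in special cases and under non-degeneracy (Flajolet and Jaillet 2015, Li et al. 2021). The closest lower bounds are the $\Omega(\sqrt N)$ bounds of Sankararaman and Slivkins (2021). They use pairs of instances that approach each other as $N$ grows, so they leave room for logarithmic regret on each fixed instance. We know of no published lower bound of order $\sqrt N$ against the optimal policy for a fixed instance with finitely many actions, nor of the rate $N^{3/2}/M$.

Degeneracy is often harmless when each request is seen before the decision (Bumpensanti and Wang 2020, Vera and Banerjee 2021, Chen and Wang 2025). Zhang (2026) proves polynomial lower bounds in that model against the hindsight optimum. Those measure the value of seeing the future, whereas ours measure the value of knowing the model.

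Several of our ingredients have precedents. Yan et al. (2024) use the fact that covariances matter at order $\sqrt N$ under degeneracy. Steering by the sign of a product appears in Beneš et al. (1991). We also use Lindeberg's telescoping, the zero-bias kernel of Goldstein and Reinert (1997), Le Cam's two-point method, and thresholding in the style of Hodges' estimator.

### 1.3 Roadmap

Section 2 sets up the model, and Section 3 presents the hard instances. Sections 4 and 5 give the estimates and the algorithm. Section 6 states the main bounds, and Section 7 treats every instance. All proofs are in the appendices.

## 2. Preliminaries

A CMDP has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, $K$ resources, and episodes of $H$ periods. Each episode starts from a known distribution $\mu_1$. Taking action $a$ in state $s$ at period $h$ produces an outcome $(r,\mathbf c,s')\in[0,1]\times[0,1]^K\times\mathcal S$, drawn afresh from a law attached to the triple $(h,s,a)$.

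We play $N$ episodes, which share a capacity $N\boldsymbol\alpha$ with $\boldsymbol\alpha>0$. Policies may be randomized and may use the whole history. We make the same two assumptions as Jiang and Ye.

**Assumption 1.** A generative model returns independent outcomes of any triple. The learner may query each triple $M$ times, at any moment and without using capacity. It also sees the outcomes of its own actions.

**Assumption 2.** Every state has a null action, whose cost is zero.

A policy is *feasible* if its total cost $\mathbf c^{\rm tot}$ is at most $N\boldsymbol\alpha$ almost surely. Let $\mathrm{OPT}_N$ be the supremum of the expected total reward over feasible policies. For a learner, define
$$\mathrm{Reg}_N=\mathrm{OPT}_N-\mathbb E[\text{total reward}],\qquad \mathrm{Vio}_N=\mathbb E\max_k\,(\mathbf c^{\rm tot}_k-N\alpha_k)^+ .$$
A learner that is stopped at its first overshoot has $\mathrm{Vio}_N\le1$, so the usual convention for bandits with knapsacks is covered.

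**Definition 1.** A family $\{\mathcal M_\theta:\theta\in[-1,1]^d\}$ of CMDPs that differ only in their outcome laws is *regular* if the following hold.

- **(R1)** Each outcome law has a density $p_\theta$ with respect to a fixed measure, and $p_\theta$ is $C^\infty$ in $\theta$. Every $\theta$-derivative $\partial p_\theta$, of any order, vanishes where $p_\theta$ does. Each moment of $|\partial p_\theta/p_\theta|$ under $p_\theta$ is bounded uniformly in $\theta$.
- **(R2)** Each mean cost is either zero for all $\theta$ or at least $\underline c>0$ for all $\theta$.
- **(R3)** Some bounded vector statistic $\psi$, computed from one outcome per triple, satisfies $\|\mathbb E_\theta\psi-\mathbb E_{\theta'}\psi\|\ge\|\theta-\theta'\|$.

For example, take any CMDP with finitely many outcomes, and let its positive probabilities vary in a small neighborhood or along a smooth submanifold of one. In all our results the learner knows the family but not $\theta$.

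### 2.1 Notations

We write $\Theta=[-\frac12,\frac12]^d$, and $\|\cdot\|$ is the $\ell_1$ norm. Positive constants $c,C$ may change from line to line. They may depend on the family, but never on $N$ or $M$. A set of integers has *upper density* equal to the upper limit of the fraction of $\{1,\dots,L\}$ that it contains.

## 3. Problem Reformulation and Overview of Our Approach

### 3.1 The Hard Instances

Let $f(z)\propto\exp(-1/(1-z^2))$ be a probability density on $(-1,1)$, and let $\rho\in(0,\frac12]$ be a small absolute constant. For $(x,y)\in[-2,2]^2$, put
$$\chi(x,y)=\tfrac14(2+x,\;2-x,\;2+y,\;2-y)\in[0,1]^4 .$$
For $\theta\in[-1,1]$, the instance $\mathcal M_\theta$ has one state, $H=1$, $K=6$ and $\boldsymbol\alpha=(\frac14,\frac14,\frac12,\frac12,\frac12,\frac12)$. The null action has reward zero, and the other actions are as follows.

| Action | Reward | Cost | Noise density |
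|---|---|---|---|
| $\mathsf A$ | $1$ | $(1,0,\chi(\theta+Z,0))$ | $f(z)$ |
| $\mathsf B_u$, $u=\pm1$ | $1$ | $(0,1,\chi(-\theta+Z,W))$ | $f(z)f(w)(1+u\rho zw)$ |
| $\mathsf S$ | $1/2$ | $(0,0,1,1,1,1)$ | none |

This family is regular. Each $f^{(j)}/f$ is a rational function with poles only at $\pm1$, so (R1) holds uniformly in $\rho$. Positive mean costs are at least $1/4$, and $\theta$ is the mean of $4\mathbf c_3-2$ under $\mathsf A$.

Under either $\mathsf B_u$, both $Z$ and $W$ have density $f$. The two actions therefore have the same means and differ only in a correlation. Write $q_{\mathsf B}=q_{\mathsf B_+}+q_{\mathsf B_-}$ in the occupancy LP. The fifth constraint bounds the objective by $\frac14+\frac34(q_{\mathsf A}+q_{\mathsf B})\le\frac58$. The optimal solutions are exactly those with
$$q_{\mathsf A}=q_{\mathsf B}=q_{\mathsf S}=\tfrac14,$$
whatever $\theta$ is. With budgets in expectation, no samples are needed.

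With hard budgets, the instance reduces to the following *steering game*, which we define for all real $\theta$. A player first sees $\theta+Z^0_1,\dots,\theta+Z^0_n$, where the $Z^0_i$ are independent with density $f$. For $t=1,\dots,n$, it then chooses $u_t\in\{\pm1\}$ and sees $(-\theta+Z_t,W_t)$, drawn as for $\mathsf B_{u_t}$. Set
$$X_t=\sum_{i\le n}Z^0_i+\sum_{i\le t}Z_i,\qquad Y_t=\sum_{i\le t}W_i,\qquad \phi(x,y)=\max\{|x|,|y|\}.$$
The player pays $\phi(X_n,Y_n)$.

Let $J(\pi,\theta)$ be the expected payment of a strategy $\pi$. Translating the observations shows that $J^*=\inf_\pi J(\pi,\theta)$ does not depend on $\theta$. Define $R(\pi,\theta)=J(\pi,\theta)-J^*\ge0$.

**Lemma 1.** Let $n=\lfloor N/4\rfloor$. Then $\mathrm{OPT}_N(\theta)$ is within $2$ of a number that does not depend on $\theta$. Moreover, every learner induces strategies $\pi_{\mathcal H}$, indexed by a data set $\mathcal H$ of $M+N$ outcomes per action, such that for all $\theta\in[-1,1]$,
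$$\mathrm{Reg}_N(\theta)+3\,\mathrm{Vio}_N(\theta)\ge\tfrac18\,\mathbb E_{\mathcal H\sim\theta}R(\pi_{\mathcal H},\theta)-3 .$$

The proof is in Appendix A.

### 3.2 Overview of Our Approach

An informed player does well by choosing $u_{t+1}=\operatorname{sign}(X_tY_t)$, which makes $|X|$ and $|Y|$ grow and shrink together. The learner sees only the running sum
$$O_t=X_t+(n-t)\theta .$$
The parameter cancels at $t=n$, which is why it has no effect on the LP solution. Midway, however, an error of $M^{-1/2}$ in $\theta$ moves the estimate of $X_t$ by $\delta=\sqrt{n/M}$ standard deviations. Heuristically, a fraction $\delta$ of the $n$ decisions is then wrong, at a cost of $\delta/\sqrt n$ each. The total is $n^{3/2}/M$.

We cannot solve the game exactly, and this loss is far smaller than the error of a diffusion approximation. So we first prove a loss for constant $\delta$, by expanding in $\rho$. We then use the smoothness of $R(\pi,\cdot)$ to carry it to all smaller $\delta$.

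The upper bound rests on a related observation. The payoff of an optimal policy fluctuates by $O(\sqrt N)$, and the second derivative of the likelihood has size $O(N)$. The value of that policy therefore has curvature $O(N^{3/2})$ in $\theta$.

## 4. Estimates for Regular Families

Consider a rule that draws $T$ outcomes, choosing each triple from the past and from independent randomness. Let $\mathcal L_\theta$ be the product of the densities of these outcomes. It is the density of the whole record with respect to a measure that does not depend on $\theta$.

**Lemma 2.** Under (R1), for every unit direction $v$ and every $j\ge1$,
$$\mathbb E_\theta\big[(\partial_v^j\mathcal L_\theta/\mathcal L_\theta)^2\big]\le C_jT^j,\qquad \big\|\sqrt{\mathcal L_\theta}-\sqrt{\mathcal L_{\theta'}}\big\|_{L^2}\le C\sqrt T\,\|\theta-\theta'\| .$$
Expectations of bounded functions may be differentiated under the integral sign.

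The proof is in Appendix B. In particular, the total variation distance is at most $C\sqrt T\|\theta-\theta'\|$, and every event $E$ satisfies
$$\mathbb P_{\theta'}(E)\ge\tfrac12\mathbb P_\theta(E)-CT\|\theta-\theta'\|^2.\tag{1}$$

Let $\bar\psi$ be the average of $\psi$ over the $M$ samples, and let $\hat\theta$ minimize $\|\mathbb E_\vartheta\psi-\bar\psi\|$ over $\vartheta\in[-1,1]^d$. By (R3), $\|\hat\theta-\theta\|\le2\|\bar\psi-\mathbb E_\theta\psi\|$. Hoeffding's inequality then gives
$$\mathbb P_\theta\big(\|\hat\theta-\theta\|\ge x/\sqrt M\big)\le Ce^{-cx^2}\qquad(x\ge0).\tag{2}$$

## 5. Algorithm Design

We hold back one unit of each resource and replace the budgets by a penalty. With $\Lambda=2H/\underline c$, define the payoff
$$Q=\text{total reward}-\Lambda\sum_k\big(\mathbf c^{\rm tot}_k-(N\alpha_k-1)\big)^+ .$$
Let $U(\pi,\theta)=\mathbb E^\pi_\theta Q$ and $U^*(\theta)=\max_\pi U(\pi,\theta)$. Let $\pi_\theta$ be the optimal policy obtained by backward induction on the time, the state and the remaining capacity. We count samples only, and make no claim about running time.

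**Algorithm 1 (Penalized plug-in).**

1. Query every triple $M$ times and compute $\hat\theta$.
2. Run $\pi_{\hat\theta}$ for all $N$ episodes.

**Lemma 3.** For all $\vartheta$ and $\theta$, the policy $\pi_\vartheta$ is feasible in $\mathcal M_\theta$. Also $\mathrm{OPT}_N(\theta)-\Lambda K\le U^*(\theta)\le\mathrm{OPT}_N(\theta)$. Hence the regret of $\pi_\vartheta$ in $\mathcal M_\theta$ is at most $\Lambda K+U^*(\theta)-U(\pi_\vartheta,\theta)$.

The proof is in Appendix C.

## 6. Theoretical Analysis

The proofs for this section are in Appendix D.

### 6.1 Regret Lower Bounds

The main step is that no strategy serves two parameters at once, however close they are.

**Proposition 1.** There are constants $\rho,\Delta,c_0,n_0>0$ such that, for every $n\ge n_0$ and every strategy $\pi$,
$$R(\pi,\theta)+R(\pi,\theta')\ge c_0\,n^{3/2}(\theta-\theta')^2\qquad\text{whenever }|\theta-\theta'|\le\Delta/\sqrt n .$$

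We fix this $\rho$ from now on.

**Theorem 1.** There is $c>0$ with the following property. For each $N$, take any learner for the family of Section 3.1 that uses $M_N\ge0$ samples per action. Consider the inequality
$$\mathrm{Reg}_N(\theta)+3\,\mathrm{Vio}_N(\theta)\ \ge\ c\,\frac{N^{3/2}}{N+M_N}-3.\tag{3}$$

(a) For all large $N$, inequality (3) holds on average over $\theta\in\Theta$.

(b) For almost every $\theta\in\Theta$, it holds for a set of horizons $N$ of upper density at least $1/2$.

Some exceptional $\theta$ must be allowed, since a learner can guess the parameter.

**Remark 1.** An optimal basis contains only one of $\mathsf B_+$ and $\mathsf B_-$. Committing to a basis in advance, as Jiang and Ye do, corresponds to a constant strategy in the game. For such a strategy $R$ does not depend on $\theta$, so Proposition 1 gives $R\ge c\sqrt n$. Under hard budgets this commitment costs $\Omega(\sqrt N)$, however many samples are available.

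### 6.2 Regret Upper Bounds

**Lemma 4.** Under (R1) and (R2), there is $\kappa=CN^{3/2}$ such that $G(\theta)=U^*(\theta)+\kappa\|\theta\|_2^2$ is convex and $C\kappa$-Lipschitz. If $\theta\in\Theta$ and $\|\vartheta-\theta\|\le\eta\le\frac14$, then
$$U^*(\theta)-U(\pi_\vartheta,\theta)\le\Gamma_\eta(\theta):=\sum_{i=1}^d\big[G(\theta+2\eta e_i)-2G(\theta)+G(\theta-2\eta e_i)\big].$$

**Theorem 2.** On every regular family, Algorithm 1 is feasible and satisfies
$$\int_\Theta\mathrm{Reg}_N(\theta)\,d\theta\le C\Big(1+\frac{N^{3/2}}{M}\Big).$$
For any sequence $M_N\ge1$ and almost every $\theta\in\Theta$, we have $\mathrm{Reg}_N(\theta)\le(1+N^{3/2}/M_N)\log^2N$ for all $N$ outside a set of density zero. On the family of Section 3.1, the bound $C(1+N^{3/2}/M)$ holds for every $\theta\in\Theta$ and every $N$.

So for $M\ge N$, no regular family can improve Theorem 1(a) by more than a constant factor, or Theorem 1(b) by more than $\log^2N$.

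### 6.3 Sample Complexity Bounds

Say that a learner has accuracy $\varepsilon$ if the average of $\mathrm{Reg}_N+3\,\mathrm{Vio}_N$ over $\Theta$ is at most $\varepsilon N$. Solving the two theorems for $M$ gives the following.

**Corollary 1.** Let $C/N\le\varepsilon\le c/\sqrt N$. Accuracy $\varepsilon$ requires $M=\Omega(\sqrt N/\varepsilon)$ on the family of Section 3.1, and $M=O(\sqrt N/\varepsilon)$ suffices on every regular family.

Logarithmic regret means $\varepsilon\asymp\log N/N$, and it costs $\tilde\Theta(\varepsilon^{-3/2})$ samples. At the other end of the range, where $N\asymp\varepsilon^{-2}$, the cost on our fixed family is the worst-case rate $\Theta(\varepsilon^{-2})$.

## 7. Extension to Every Instance

Let $|\mathcal S|=H=1$. Write $\mathbf r_\theta$ for the vector of mean rewards, $A_\theta$ for the matrix of mean costs, and
$$V_\theta=\max\{\mathbf r_\theta^\top\mathbf q:\ A_\theta\mathbf q+\mathbf s=\boldsymbol\alpha,\ \mathbf 1^\top\mathbf q=1,\ \mathbf q,\mathbf s\ge0\}.$$
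The *pattern* of $\theta$ is the list of signs ($+$, $0$ or $-$) of all minors of
$$\begin{pmatrix}A_\theta&I&\boldsymbol\alpha\\ \mathbf 1^\top&0&1\\ \mathbf r_\theta^\top&0&0\end{pmatrix}.$$

**Lemma 5.** Suppose that (R1) and (R2) hold and that the pattern is constant on $[-1,1]^d$. Then $\mathrm{Gap}(\theta)=NV_\theta-\mathrm{OPT}_N(\theta)$ satisfies
$$|\mathrm{Gap}(\theta)-\mathrm{Gap}(\theta')|\le C\big(1+\sqrt{N\|\theta-\theta'\|}\big).$$

Our learner first identifies the pattern, and then plugs in an estimate that has this pattern.

**Theorem 3.** Consider a regular family with $|\mathcal S|=H=1$ whose mean rewards and costs are polynomials in $\theta$. There is a feasible learner such that, for every $\theta\in\Theta$ and all $M\ge N$,
$$\mathrm{Reg}_N(\theta)\le C_\theta\Big(1+\frac{N^{3/2}}M+\frac{N^{5/6}}{\sqrt M}\Big).$$

Both proofs are in Appendix E. This class contains the family of Section 3.1. For $N\le M\le N^{4/3}$ the middle term dominates, so the worst rate on a fixed instance of the class is exactly $N^{3/2}/M$.

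## 8. Concluding Remarks

Jiang and Ye's removal of the non-degeneracy assumption does not carry over to hard budgets. On a degenerate instance, the best policy may have to steer the noise. To do so it must know the means accurately enough to separate noise from drift, and this costs $N^{3/2}$ samples.

We leave two questions open. For exceptional single-state instances, we only locate the exponent needed for logarithmic regret in $[3/2,5/3]$. We also have not proved a bound that holds on every multi-state instance.

## Appendix A. Missing Proofs in Section 3

### Proof of Lemma 1

Put $v_N=2n+\frac12(N/2-n)$ and $\phi=\phi(X_n,Y_n)$. The $2n$ outcomes of a game consume $n\pm X_n/4$ and $n\pm Y_n/4$ units of the last four resources, because $\theta$ cancels. The largest of these amounts is $n+\phi/4\le2n\le N/2$.

An informed policy can play $\mathsf A$ $n$ times, follow a nearly optimal strategy for $n$ plays of $\mathsf B_\pm$, and then play $\mathsf S$ exactly $\lfloor N/2-n-\phi/4\rfloor$ times. This is feasible and takes at most $N$ rounds. Hence
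$$\mathrm{OPT}_N(\theta)\ge v_N-J^*/8-1.\tag{4}$$

Given a learner, the strategy $\pi_{\mathcal H}$ simulates it. It answers the first $n$ plays of $\mathsf A$ with the initial observations of the game, and forwards the first $n$ plays of $\mathsf B_\pm$ to the game. It answers all further plays and all queries from $\mathcal H$. When the learner ends, the strategy completes the game arbitrarily. The simulated run has the correct law.

Let $n_1,n_2,n_3$ count the plays of $\mathsf A$, $\mathsf B_\pm$ and $\mathsf S$. Let $v$ be the largest overshoot, and put $j=(n-n_1)^++(n-n_2)^+$. The first two resources give $n_1,n_2\le n+1+v$, so
$$n_1+n_2\le2n-j+2+2v .$$
The learner incurred all but $j$ of the $2n$ outcomes of the game, and costs lie in $[0,1]$. Therefore
$$n+\phi/4-j+n_3\le N/2+v .$$
Its reward $n_1+n_2+n_3/2$ is thus at most $v_N-\phi/8+2+3v$.

Taking expectations and using (4) proves the stated inequality. Applying the same bound to feasible policies gives $\mathrm{OPT}_N(\theta)\le v_N-J^*/8+2$. ∎

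## Appendix B. Missing Proofs in Section 4

### Proof of Lemma 2

All derivatives of $\mathcal L_\theta$ vanish where $\mathcal L_\theta=0$. Elsewhere, put $S_i=\partial_v^i\log\mathcal L_\theta$. By (R1), $S_i$ is a sum of $T$ terms with bounded conditional moments of every order.

The terms of $S_1$ are martingale differences, so Burkholder's inequality gives $\|S_1\|_{L^p}=O(\sqrt T)$ for every $p$. For $i\ge2$, we have $\|S_i\|_{L^p}=O(T)=O(T^{i/2})$. The ratio $\partial_v^j\mathcal L_\theta/\mathcal L_\theta$ is a fixed linear combination of products $S_{i_1}\cdots S_{i_l}$ with $i_1+\dots+i_l=j$. Hölder's inequality gives the first bound.

All derivatives therefore have $L^1$ norms bounded uniformly in $\theta$, and Fubini's theorem permits differentiation under the integral. For the second bound, integrate $|\partial_v\mathcal L|/(2\sqrt{\mathcal L})$ along the segment from $\theta$ to $\theta'$ and apply Minkowski's inequality. ∎

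## Appendix C. Missing Proofs in Section 5

### Proof of Lemma 3

Work in $\mathcal M_\vartheta$. Let $U_t(s,\mathbf b)$ be the optimal payoff-to-go at step $t\le NH+1$, where $\mathbf b$ is $N\boldsymbol\alpha-\mathbf 1$ minus the cost so far. Its terminal value is $-\Lambda\sum_k(-b_k)^+$. By induction, $U_t$ is nondecreasing and $\Lambda$-Lipschitz in each $b_k$.

Let $\bar U(\mathbf b)$ be the optimal payoff-to-go at the end of the current episode. Playing null actions until then shows that $U_t(s,\mathbf b)\ge\bar U(\mathbf b)$. By monotonicity, an action with random cost $\mathbf c$ has value at most $H+\mathbb E\bar U(\mathbf b-\mathbf c)$. In particular,
$$\bar U(\mathbf b)\le U_t(s,\mathbf b)\le\bar U(\mathbf b)+H.\tag{5}$$

If $b_k\le0$, the penalty on resource $k$ is linear from then on, so $\bar U(\mathbf b-\mathbf c)\le\bar U(\mathbf b)-\Lambda\mathbf c_k$. An action with positive mean $k$-th cost then has value at most $H+\bar U(\mathbf b)-\Lambda\underline c<\bar U(\mathbf b)$, and $\pi_\vartheta$ does not choose it. By (R2), the other actions consume none of resource $k$ under any $\theta$. Hence $b_k\ge-1$ throughout, which is feasibility.

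Since $Q$ is at most the reward, $U^*\le\mathrm{OPT}_N$. A feasible policy pays a penalty of at most $\Lambda K$, so $U^*\ge\mathrm{OPT}_N-\Lambda K$. The regret bound follows. ∎

## Appendix D. Missing Proofs in Section 6

### D.1 Proof of Proposition 1

In Steps 1–5, constants do not depend on $\rho\le\frac12$, $n$, $\pi$ or $\theta$, and $n$ exceeds an absolute constant. Lemma 2 applies to the game for all real $\theta$, by translation invariance. We write $m=n-t$, and define
$$F(\zeta)=\frac{R(\pi,\zeta/\sqrt n)}{\rho\sqrt n}\ge0 .$$

**Step 1: kernels.** Let $\sigma^2$ be the variance of $f$, and put $\tilde f(z)=\sigma^{-2}\int_z^\infty xf(x)\,dx$. This is a smooth, even, compactly supported probability density, and $zf(z)=-\sigma^2\tilde f'(z)$. Let $f_m$ be the $m$-fold convolution of $f$, with $f_0$ the point mass at zero. Let $g_m=\tilde f*\tilde f*f_{2(m-1)}$.

The Fourier transform of $f$ decays rapidly, has modulus below one away from zero, and has negative curvature at zero. So $|\hat f(\omega)|\le(1+c\omega^2)^{-1}$. Fourier inversion and dominated convergence give two facts.

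- For all $m\ge1$ and $j\ge0$, $\ \sup|g_m^{(j)}|\le C_jm^{-(j+1)/2}$.
- The functions $\sqrt m\,f_m(\sqrt m\,x)$ and $\sqrt m\,g_m(\sqrt m\,x)$ converge uniformly, together with their first derivatives, to centered normal densities.

Define
$$D_m(x,y)=\sigma^4\big[g_m(y-x)-g_m(y+x)\big].$$
This function is odd in $x$, and its partial derivatives of order $j$ are at most $C_jm^{-(j+1)/2}$ in absolute value.

**Step 2: an exact identity.** Let $\Phi_m(x,y)=\mathbb E\phi(x+\xi,y+\xi')$, where $\xi,\xi'$ are independent with law $f_m$. Given the past and $u_{t+1}$, the conditional mean of $\Phi_{m-1}(X_{t+1},Y_{t+1})$ is
$$\Phi_m(X_t,Y_t)+\rho u_{t+1}\iint\Phi_{m-1}(X_t+z,Y_t+w)\,zf(z)\,wf(w)\,dz\,dw .$$

Integrate by parts in both variables. The double integral becomes $\sigma^4\partial_x\partial_y\mathbb E\phi(x+\tilde\xi,y+\tilde\xi')$ at $(X_t,Y_t)$, where $\tilde\xi,\tilde\xi'$ are independent with density $\tilde f*f_{m-1}$. Now $\phi(x,y)=\frac12(|x+y|+|x-y|)$, and both $\tilde\xi\pm\tilde\xi'$ have density $g_m$. The mixed derivative is therefore $g_m(x+y)-g_m(x-y)$.

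Summing over $t$ gives
$$J(\pi,\theta)=\mathbb E\Phi_n(X_0,0)-\rho\sum_{t=0}^{n-1}\mathbb E_\theta\big[u_{t+1}D_m(X_t,Y_t)\big].\tag{6}$$
The first term depends on neither $\pi$ nor $\theta$.

**Step 3: wrong signs are costly.** Generate step $t$ as follows. Draw $Z_t$ and $W_t^0$ independently from $f$. With probability $1-\rho$, set $W_t=W^0_t$. Otherwise draw $W_t$ from the density $f(w)(1+u_tZ_tw)$. This gives the correct joint law.

Put $Y^0_t=\sum_{i\le t}W^0_i$. For every strategy, $X_t$ and $Y_t^0$ are independent, with laws $f_{n+t}$ and $f_t$. The process $Y_t-Y^0_t$ is a martingale, and
$$\mathbb E(Y_t-Y_t^0)^2\le4\rho n.\tag{7}$$
Consequently
$$\mathbb E\big|D_m(X_t,Y_t)-D_m(X_t,Y^0_t)\big|\le C\min\Big\{\frac1{\sqrt m},\frac{\sqrt{\rho n}}m\Big\}\le C(\rho n)^{1/4}m^{-3/4}.$$

So $\sum_t\mathbb E|D_m(X_t,Y_t)|$ differs between any two strategies by at most $C\rho^{1/4}\sqrt n$. Use (6) to compare $\pi$ with the strategy $u_{t+1}=\operatorname{sign}D_m(X_t,Y_t)$, which is available at the given $\theta$. For $\theta=\zeta/\sqrt n$, we obtain
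$$F(\zeta)\ge\frac1{\sqrt n}\sum_{t=0}^{n-1}\mathbb E_\theta\big[\,|D_m(X_t,Y_t)|-u_{t+1}D_m(X_t,Y_t)\big]-C\rho^{1/4}.\tag{8}$$
Every summand is nonnegative.

**Step 4: a coarse two-point bound.** We claim that there are $\Delta_0,c_1,C_1>0$ with
$$F(\zeta)+F(\zeta+\Delta)\ge c_1\Delta^2-C_1\rho^{1/4}\qquad(\zeta\in\mathbb R,\ 0<\Delta\le\Delta_0).\tag{9}$$

Let $\Delta\le1$, $\theta=\zeta/\sqrt n$ and $\theta'=(\zeta+\Delta)/\sqrt n$. Fix $t$ with $n/4\le m\le n/2$, and put $\beta=m\Delta/\sqrt n$. Consider the event
$$E=\big\{\beta/3\le O_t-m\theta\le2\beta/3,\quad\sqrt n\le Y_t\le4\sqrt n\big\},$$
which is determined by the observations. On $E$, the position $X_t$ lies in $[\beta/3,2\beta/3]$ if the parameter is $\theta$. It lies in $[-2\beta/3,-\beta/3]$ if the parameter is $\theta'$.

By Step 1, $-g_m'\ge c/n$ on $[\sqrt n/2,5\sqrt n]$. So on $E$ we have $D_m(X_t,Y_t)\ge c\Delta/\sqrt n$ under $\theta$, and $D_m(X_t,Y_t)\le-c\Delta/\sqrt n$ under $\theta'$. By Step 1, (7) and Chebyshev's inequality,
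$$\mathbb P_\theta(E)\ge\mathbb P\big(X_t\in[\tfrac\beta3,\tfrac{2\beta}3]\big)\,\mathbb P\big(Y_t^0\in[2\sqrt n,3\sqrt n]\big)-4\rho\ge c\Delta-4\rho .$$

The $t$-th summands of (8) at the two parameters therefore add up to at least
$$\frac{c\Delta}{\sqrt n}\Big[\mathbb P_\theta(E,u_{t+1}=-1)+\mathbb P_{\theta'}(E,u_{t+1}=1)\Big]\ge\frac{c\Delta}{\sqrt n}\Big[\tfrac12\mathbb P_\theta(E)-C\Delta^2\Big],$$
where we used (1). There are at least $n/5$ such $t$. Summing them and taking $\Delta_0$ small proves (9).

**Step 5: smoothness.** By (6), with $\theta=\zeta/\sqrt n$,
$$F(\zeta)=\text{const}-\frac1{\sqrt n}\sum_t\int u_{t+1}\,D_m(O_t-m\theta,Y_t)\,\mathcal L_\theta .$$
Here $u_{t+1}$, $O_t$ and $Y_t$ are functions of the record alone.

The $j$-th $\zeta$-derivative of the factor $D_m$ is at most $C_j(m/\sqrt n)^jm^{-(j+1)/2}\le C_jm^{-1/2}$. By Lemma 2, each $\zeta$-derivative of $\mathcal L_\theta$ has $L^1$ norm $O(1)$. Leibniz's rule gives
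$$|F'''|\le\frac C{\sqrt n}\sum_{m=1}^n m^{-1/2}\le C_2.\tag{10}$$

**Step 6: all smaller scales.** Fix $\Delta=\min\{\Delta_0,c_1/C_2\}$. Then fix $\rho\le\frac12$ with $C_1\rho^{1/4}\le c_1\Delta^2/4$. Applying (9) at $\zeta-\Delta$ and at $\zeta$ gives
$$F(\zeta-\Delta)+2F(\zeta)+F(\zeta+\Delta)\ge\tfrac32c_1\Delta^2 .$$
By Taylor's formula and (10), the left side is at most $4F(\zeta)+F''(\zeta)\Delta^2+c_1\Delta^2/3$. Hence, for every $\zeta$,
$$F''(\zeta)\ge c_1-4F(\zeta)/\Delta^2 .$$

Now let $0\le\delta\le\Delta/2$. A second use of Taylor's formula gives
$$F(\zeta-\delta)+F(\zeta+\delta)\ge2F(\zeta)+F''(\zeta)\delta^2-\frac{C_2\delta^3}3\ge F(\zeta)+\tfrac56c_1\delta^2\ge\tfrac12c_1\delta^2 .$$
Take $\zeta=\sqrt n(\theta+\theta')/2$ and $\delta=\sqrt n|\theta-\theta'|/2$. This proves the proposition with $c_0=\rho c_1/8$. ∎

### D.2 Proof of Theorem 1

Let $\ell_N(\theta)=\frac18\mathbb E_{\mathcal H\sim\theta}R(\pi_{\mathcal H},\theta)$, which is continuous and nonnegative. By Lemma 1, it suffices to bound $\ell_N$ from below.

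Put $r_N=N^{3/2}/(N+M_N)$ and $\tau_N=c_2/\sqrt{N+M_N}$. For a small constant $c_2$, we have $\tau_N\le\Delta/\sqrt n$. By Lemma 2, we may also assume that the laws of $\mathcal H$ under $\theta$ and $\theta+\tau_N$ are within total variation distance $1/2$. Integrating Proposition 1 against the minimum of these two laws gives, for large $N$ and all $\theta\in\Theta$,
$$\ell_N(\theta)+\ell_N(\theta+\tau_N)\ge\tfrac1{16}c_0n^{3/2}\tau_N^2\ge2c_3r_N .$$

Let $E_N=\{\theta:\ell_N(\theta)\ge c_3r_N\}$. It contains $\theta$ or $\theta+\tau_N$ for each $\theta\in\Theta$. So $|E_N\cap I|\ge(|I|-\tau_N)/2$ for every interval $I\subseteq\Theta$. Taking $I=\Theta$ proves (a).

For (b), let $a(\theta)$ be the upper density of $\{N:\theta\in E_N\}$. Since $\tau_N\to0$, the reverse Fatou lemma gives $\int_Ia\ge|I|/2$ for every interval $I\subseteq\Theta$. By Lebesgue's differentiation theorem, $a\ge1/2$ almost everywhere. ∎

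### D.3 Proof of Lemma 4

Run $\pi_\vartheta$, and let $U_t$ be the value functions of Appendix C. Then
$$Q=U_1(s_1,\mathbf b_1)+\sum_{t=1}^{NH}\xi_t,\qquad \xi_t=r_t+U_{t+1}(s_{t+1},\mathbf b_{t+1})-U_t(s_t,\mathbf b_t).$$
By (5), the first term is within $H$ of $U^*(\vartheta)$. By (5) and the Lipschitz property, the map $(r,\mathbf c,s')\mapsto r+U_{t+1}(s',\mathbf b_t-\mathbf c)$ oscillates by at most $1+\Lambda K+H$. Its mean under $\vartheta$ is $U_t(s_t,\mathbf b_t)$.

So $|\xi_t|\le C$, and under $\theta$ the conditional mean of $\xi_t$ has absolute value at most $C\eta$, where $\eta=\|\theta-\vartheta\|$. It follows that
$$|U(\pi_\vartheta,\theta)-U^*(\vartheta)|\le CN\eta,\qquad \big(\mathbb E_\theta(Q-U^*(\vartheta))^2\big)^{1/2}\le C(\sqrt N+N\eta).\tag{11}$$

For $j\ge1$ we have $\partial_v^jU(\pi_\vartheta,\theta)=\int(Q-U^*(\vartheta))\,\partial_v^j\mathcal L_\theta$. Apply the Cauchy–Schwarz inequality with (11) and Lemma 2. The gradient $g$ of $U(\pi_\vartheta,\cdot)$ at $\vartheta$ satisfies $\|g\|\le CN$, and the second derivatives are at most $CN^{3/2}$ within distance $N^{-1/2}$ of $\vartheta$. Hence, for a suitable $\kappa=CN^{3/2}$,
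$$U(\pi_\vartheta,\theta)\ge U^*(\vartheta)+g^\top(\theta-\vartheta)-\kappa\|\theta-\vartheta\|_2^2 .$$
For $\eta\le N^{-1/2}$ this is Taylor's formula. For larger $\eta$ it follows from (11), because then $N\eta\le N^{3/2}\eta^2$.

With $\tilde g=g+2\kappa\vartheta$, the inequality reads
$$0\le U^*(\theta)-U(\pi_\vartheta,\theta)\le G(\theta)-G(\vartheta)-\tilde g^\top(\theta-\vartheta).\tag{12}$$
Thus $G$ has a subgradient of norm at most $C\kappa$ at every point. So it is convex and $C\kappa$-Lipschitz.

Now let $\theta\in\Theta$ and $\|\vartheta-\theta\|\le\eta\le\frac14$. Since $G(2\vartheta-\theta)\ge G(\vartheta)+\tilde g^\top(\vartheta-\theta)$, the right side of (12) is at most
$$G(\theta)-2G(\vartheta)+G(2\vartheta-\theta).$$
Second differences ignore affine functions, so we may assume that $G\ge0$ and $G(\theta)=0$. The last display is then at most $G(2\vartheta-\theta)$. The point $2\vartheta-\theta$ lies in the convex hull of the points $\theta\pm2\eta e_i$, so this value is at most $\Gamma_\eta(\theta)$. ∎

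### D.4 Proof of Theorem 2

For $\eta>\frac14$, define $\Gamma_\eta=CN$, a bound on the range of $Q$. By Lemmas 3 and 4 and by (2),
$$\mathrm{Reg}_N(\theta)\le\Lambda K+C\sum_{j\ge1}e^{-c(j-1)^2}\,\Gamma_{j/\sqrt M}(\theta).\tag{13}$$

For $\eta\le\frac14$, the $i$-th term of $\Gamma_\eta(\theta)$ is $\gamma(\theta+2\eta e_i)-\gamma(\theta)$, where $\gamma(\theta)=G(\theta)-G(\theta-2\eta e_i)$ satisfies $|\gamma|\le C\kappa\eta$. Integrating in $\theta_i$ leaves two boundary intervals of length $2\eta$. Hence
$$\int_\Theta\Gamma_\eta\le C\kappa\eta^2,$$
and the same holds trivially for $\eta>\frac14$. Integrating (13) proves the average bound.

Let $B_N$ be the set of $\theta$ where the right side of (13) exceeds $(1+N^{3/2}/M_N)\log^2N$. By Markov's inequality $|B_N|\le C/\log^2N$, so $\sum_{N\ge2}|B_N|/N<\infty$. For almost every $\theta$, the sum of $1/N$ over $\{N:\theta\in B_N\}$ is therefore finite, and this set has density zero.

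On the family of Section 3.1, Lemmas 1 and 3 show that $U^*$ is within $O(1)$ of a constant. So $\Gamma_\eta(\theta)\le C+C\kappa\eta^2$ at every $\theta\in\Theta$, and (13) gives the last claim. ∎

## Appendix E. Missing Proofs in Section 7

### E.1 Proof of Lemma 5

Let $\eta=\|\theta-\theta'\|$, and use primes for quantities at $\theta'$. The LP bounds $\mathrm{OPT}_N$ from above. Playing independently from an optimal LP solution gives $U^*\ge NV-C\sqrt N$. So by Lemma 3,
$$0\le\mathrm{Gap}\le C\sqrt N.\tag{14}$$

**Transporting LP solutions.** By Cramer's rule, the pattern determines the feasible bases, the zero coordinates of each basic solution, and the signs of all reduced costs. One basis is thus optimal for all parameters, and $V_\theta$ is smooth. Each coordinate of a basic feasible solution is a smooth function that is either always zero or always positive. The same holds for its optimality gap, as one sees by writing the gap with the reduced costs of that optimal basis.

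By compactness, there is a constant $L\ge1$ such that each of these functions changes by a factor in $[1-L\eta,1+L\eta]$ between $\theta$ and $\theta'$. By (14), we may assume that $L\eta\le1$. Keeping the weights in a convex combination of basic solutions, we map every feasible $(\mathbf q,\mathbf s)$ to a feasible $(\mathbf q',\mathbf s')$ with
$$\mathbf q'\ge(1-L\eta)\mathbf q,\qquad\mathbf s'\ge(1-L\eta)\mathbf s,\qquad V'-\mathbf r'^\top\mathbf q'\le(1+L\eta)(V-\mathbf r^\top\mathbf q).$$

**Transporting counts.** Let $\pi$ be feasible for $\theta$, with expected reward at least $\mathrm{OPT}_N(\theta)-1$. Let $\mathbf x$ be its vector of action counts, and put $\mathbf w=\mathbf c^{\rm tot}-A\mathbf x$. Then $A\mathbf x+\mathbf w\le N\boldsymbol\alpha$ and $\mathbb E\|\mathbf w\|\le C\sqrt N$.

Mix $\mathbf x/N$ with the null action, giving the latter weight $\min\{1,\|\mathbf w\|/(N\min_k\alpha_k)\}$. The result is a feasible $\mathbf q$, and $\mathbf e=\mathbf x-N\mathbf q$ satisfies $\|\mathbf e\|\le C\|\mathbf w\|$ and $N\mathbf s\ge A\mathbf e+\mathbf w$. Set $\mathbf x'=N\mathbf q'+\mathbf e$. Then $\mathbf 1^\top\mathbf x'=N$, and the three inequalities above give
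$$\begin{aligned}\mathbf x'&\ge(1-L\eta)\mathbf x-C\eta\|\mathbf w\|\mathbf 1,\\ A'\mathbf x'+\mathbf w&\le N\boldsymbol\alpha+C\eta\|\mathbf w\|\mathbf 1,\\ NV'-\mathbf r'^\top\mathbf x'&\le(1+L\eta)(NV-\mathbf r^\top\mathbf x)+C\eta\|\mathbf w\|.\end{aligned}\tag{15}$$

**Transporting the policy.** In $\mathcal M_{\theta'}$, simulate $\pi$ for $N$ virtual rounds. In each round, with probability $L\eta$, take no real action and feed $\pi$ a synthetic outcome drawn under $\theta$. Otherwise play the requested action, and convert its outcome to the law under $\theta$ by a maximal coupling. The conversion changes the outcome with probability at most $C\eta$.

The real counts $\mathbf y$ satisfy $\mathbb E\|\mathbf y-(1-L\eta)\mathbf x\|\le C\sqrt{\eta N}$, since this difference is a martingale. Use the remaining real rounds to reach integer counts $\mathbf y^+\ge\mathbf y$ with total $N$ and
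$$\|\mathbf y^+-\mathbf x'\|\le2\|(\mathbf y-\mathbf x')^+\|+|\mathcal A| .$$
Such counts are obtained by lowering $\max\{\mathbf x',\mathbf y\}$ to total $N$ and rounding. The first line of (15) gives $\mathbb E\|\mathbf y^+-\mathbf x'\|\le C(1+\sqrt{\eta N})$.

Let $\mathbf w'$ be the real total cost minus $A'\mathbf y^+$. Then $\mathbf w'-\mathbf w$ is a sum of martingale differences. Each virtual round contributes second moment $O(\eta)$, and the expected number of remaining rounds is $L\eta N$. Hence $\mathbb E\|\mathbf w'-\mathbf w\|\le C\sqrt{\eta N}$.

The payoff $Q$ is Lipschitz in the total cost, so the last two lines of (15) give
$$U^*(\theta')\ge NV'-(1+L\eta)\,\mathrm{Gap}(\theta)-C(1+\sqrt{\eta N}).$$
By Lemma 3 and (14), $\mathrm{Gap}(\theta')\le\mathrm{Gap}(\theta)+C(1+\sqrt{\eta N})$. Exchanging $\theta$ and $\theta'$ completes the proof. ∎

### E.2 Proof of Theorem 3

We use the stratification theorem (Bochnak et al. 1998, Section 9.1). Given finitely many polynomials, $(-1,1)^d$ has a finite partition into smooth embedded submanifolds, called strata, on which their signs are constant. Moreover, a stratum that meets the closure of another has strictly smaller dimension. Apply this to the minors that define the pattern.

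The learner computes $\hat\theta$. Among the strata within distance $M^{-1/3}$ of $\hat\theta$, it selects one of least dimension. It picks a point $\vartheta$ of that stratum whose distance to $\hat\theta$ is within $M^{-1/2}$ of the infimum, and runs $\pi_\vartheta$. This is feasible by Lemma 3.

Fix $\theta\in\Theta$, and let $\Sigma$ be its stratum. Constants may now depend on $\theta$. Since the regret is at most $N\le M$, we may assume that $N$ and $M$ are large. By (2), the event $\|\hat\theta-\theta\|>M^{-1/3}$ contributes $O(1)$ to the regret. Outside this event, every candidate stratum has $\theta$ in its closure. So $\Sigma$ is selected, and
$$\|\vartheta-\theta\|\le2\|\hat\theta-\theta\|+M^{-1/2}.$$
If $\Sigma$ has dimension zero, then $\vartheta=\theta$ and Lemma 3 finishes the proof.

Otherwise, parametrize a neighborhood of $\theta$ in $\Sigma$ by a smooth bi-Lipschitz chart on a cube centered at $\theta$. The resulting family satisfies (R1) and (R2) and has a constant pattern. In these coordinates $\vartheta$ obeys a tail bound of the form (2), so (13) holds up to an additive constant.

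Since $V_\theta$ is smooth in the chart, Lemmas 3 and 5 give
$$\Gamma_\eta(\theta)\le C\big(1+\sqrt{N\eta}+N^{3/2}\eta^2\big).$$
For $\eta\ge\eta_0:=N^{-2/3}$, this is at most $CN^{3/2}\eta^2$. On $[0,\frac14]$, the function $\eta\mapsto\Gamma_\eta(\theta)$ is convex and vanishes at zero. So for $\eta\le\eta_0$,
$$\Gamma_\eta(\theta)\le\frac\eta{\eta_0}\,\Gamma_{\eta_0}(\theta)\le CN^{5/6}\eta .$$
Substituting $\Gamma_\eta(\theta)\le C(N^{3/2}\eta^2+N^{5/6}\eta)$ into (13) proves the theorem. ∎
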